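# Sample Complexity of Edge Orientation in Bounded-Degree Linear Latent Variable Models with Unknown Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear latent variable model, a few non-Gaussian noises can determine causal directions far away from them. Existing criteria say when this happens in the population. We determine how many samples it takes. We consider $p$ latent variables with two pure indicators each, given the measurement model and the Markov equivalence class. We assume bounded degree, well-conditioned covariances and loadings, effects bounded away from zero, and bounded fourth moments. The laws of the noises and measurement errors are otherwise arbitrary and unknown.

Each undirected edge has an explicit transmitting path $T$, and each noise has a non-Gaussianity $\kappa_j$ that vanishes exactly when it is Gaussian. The sample size is governed by

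$$n^*=\min\Big\{\frac{1}{\max_{j\in T}\kappa_j^2},\ \frac{\sqrt{|T|}}{\sum_{j\in T}\kappa_j^2}\Big\}.$$

A polynomial-time algorithm orients the edge from $O((1+n^*)\log p)$ samples, and it controls the probability of any wrong orientation at every sample size. Conversely, on every graph and for all sufficiently small values $\kappa_j$, every procedure with such control needs $\Omega(n^*)$ samples for some noise laws having these values in some order. The logarithmic factors in our finer bounds are necessary on certain trees.

## Introduction

Constructs such as stress or job satisfaction are observed only through indicators such as questionnaire scores. Linear latent variable models describe the causal relations among these constructs. Covariances determine the latent structure up to Markov equivalence (Silva et al. 2006), and the remaining edges can be oriented when all noises are non-Gaussian (Cai et al. 2019; Xie et al. 2020).

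Chen et al. (2022) treated an arbitrary mix of Gaussian and non-Gaussian noises. They showed that non-Gaussianity is transitive: an edge is identifiable exactly when one of its endpoints has non-Gaussian noise or a suitable ancestor supplies it. They also gave a consistent algorithm, whose worst-case running time is factorial.

A population criterion leaves the practical question open. A noise can be arbitrarily close to Gaussian, measurement errors blur it, and its source may be far from the edge. Consider a chain $L_1\to\cdots\to L_p$ in which every noise is slightly skewed. Each noise alone makes the last edge identifiable. Does its evidence fade with distance? Can many weak sources be combined when their shapes, the coefficients and the error laws are all unknown?

We answer these questions for bounded-degree models under Assumptions A1–A3 below. An edge can be oriented in two ways. Either one source on its transmitting path is detectably non-Gaussian, or the sources on the path are detectably non-Gaussian together. In the worst case over noise shapes, and up to a logarithmic factor, there is no third way. In the chain, a common non-Gaussianity $\kappa$ orients the last edge from $O((1+\kappa^{-2}p^{-1/2})\log p)$ samples. This can be far below the order $\kappa^{-2}$ needed to detect any single source.

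Our contributions are the following.

1. We give a sufficient sample size for each edge, with unknown noise and error laws and only four moments.
2. We prove a lower bound on every graph that matches it up to a logarithmic factor. On a family of trees, the bounds match up to constants.
3. We give an algorithm that attains the upper bound and runs in polynomial time for fixed degree. Its error control also covers unidentifiable edges.

## Related Works

Population results for mixed noise types are due to Hoyer et al. (2008) for observed variables and Chen et al. (2022) for latent variables. More recently, Dai et al. (2026) characterized equivalence of non-Gaussian latent models, and Zhang, Chen, and Moustaki (2026) gave a consistent estimator of the Markov equivalence class in the Gaussian case. Wang and Drton (2020) and Oh, Han, and Park (2025) give finite-sample guarantees for non-Gaussian models whose variables are observed exactly. We know of no matching bounds for partly Gaussian latent models, or of earlier rates for pooling weak sources.

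We use several established ideas. Our statistic is related to the GIN condition of Xie et al. (2020). It pairs sums with differences, as in the Kac–Bernstein characterization of the Gaussian law. Its mean involves the Hessian of the log characteristic function, which Yeredor (2000) used for source separation. The transmitting path has an interventional counterpart: Choo and Shiragur (2023) showed that the single-node interventions orienting an edge form an interval in a tree. Choosing a direction on one subsample and testing it on another follows Kim and Ramdas (2024). The lower bounds use the mixture method of Ingster and Suslina (2003), and the tree construction resembles the path detection problems of Arias-Castro et al. (2008).

## Problem Definition

Let $G$ be a directed acyclic graph (DAG) on $\{1,\dots,p\}$, with parent sets $Pa(j)$.

**Definition 1 (Model).** The latent variables $L_j$ and their indicators $X_j,Z_j$ satisfy

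$$L_j=\sum_{i\in Pa(j)}b_{ji}L_i+\sigma_j\xi_j,\qquad X_j=\lambda_jL_j+e_j,\qquad Z_j=\lambda'_jL_j+e'_j .$$

All $\xi_j,e_j,e'_j$ are independent and centered, $\sigma_j>0$, and $\operatorname{Var}L_j=\operatorname{Var}\xi_j=1$. We observe $n$ independent copies of $(X,Z)$.

Write $\Sigma=\operatorname{Cov}(L)$. Fix $d\ge1$, $M\ge3$ and $\beta>0$.

- **A1. [Degree]** Every node has at most $d$ neighbors.
- **A2. [Regularity]** The eigenvalues of $\Sigma$ and the squared loadings lie in $[1/M,M]$. Every $\xi_j,e_j,e'_j$ has fourth moment at most $M$.
- **A3. [Edge strength]** For each edge $i\to j$, the direct effect $b_{ji}$ and the total effect of $L_i$ on $L_j$ have absolute value at least $\beta$.

No densities are required, and characteristic functions may have zeros. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $M$.

As in the identifiability analysis of Chen et al. (2022), we take two things as given. One is the assignment of indicators to latent variables. The other is the Markov equivalence class of $G$, represented by its completed partially directed graph (CPDAG). The bounds $d$ and $M$ are known. All coefficients, loadings and distributions are unknown.

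A procedure may leave edges undirected. We call it **sound at level $\alpha$** if, in every model satisfying A1–A2, the probability that it orients any edge against $G$ is at most $\alpha$.

**Definition 2 (Non-Gaussianity).** Let $\varphi_j$ be the characteristic function of $\xi_j$. Put $\omega_j=-(\log\varphi_j)''$ and $r=1/(2M^2)$, and define

$$\kappa_j^2=\min_{z\in\mathbb C}\frac1{2r}\int_{-r}^{r}|\omega_j(s)-z|^2\,ds .$$

This is well defined because $|\varphi_j(s)-1|\le s^2/2$. We have $\kappa_j=0$ exactly when $\varphi_j(s)=e^{-s^2/2}$ near zero, that is, exactly when $\xi_j$ is Gaussian. Thus no particular cumulant has to be nonzero.

## Sample Complexity of the Structural Model

We first find the noises that carry information about an edge. We then turn each into a local signal and show that the signals can be pooled. All proofs are in the Supplementary Material.

Let $x\to y$ be an edge of $G$ that is undirected in the CPDAG, and let $H$ be its undirected component. The parents in $H$ of any node of $H$ form a clique, so one of them is last in the causal order. Put $y_0=y$, and let $y_{a+1}$ be the last parent of $y_a$ in $H$ for as long as there is one. The node $x$ occurs in this sequence.

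**Definition 3 (Transmitting path).** Let $y_{k-1}$ be the first term of the sequence, from $x$ onward, such that $Pa(y_{k-1})\subseteq Pa(y)$. The transmitting path of the edge is $T=\{y_0,\dots,y_{k-1}\}$, and $k=|T|$.

**Example 1.** Take the edges $1\to2$, $1\to3$, $2\to3$, $2\to4$ and $3\to4$. The transmitting path of $2\to3$ is $\{3,2\}$, and that of $3\to4$ is $\{4,3,2,1\}$. In a rooted tree, the transmitting path of an edge runs from its head to the root.

**Lemma 1.**

- (a) Some DAG Markov equivalent to $G$ contains $y\to x$ and keeps the parents of every node outside $T$.
- (b) Every such Markov equivalent DAG containing $y\to x$, whether or not it keeps those parents, changes the parents of every node of $T$.
- (c) Every node of $T$ lies on or is adjacent to any shortest path in $H$ from $y$ to $y_{k-1}$.

The path $T$ depends on the unknown orientation. By part (c), it is covered by one of at most $p$ sets that can be computed from the CPDAG.

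Next we describe what a wrong orientation implies. A **hypothesis** $h=(x,P)$ is the statement $Pa(x)=P$, where $P$ is the parent set of $x$ in some member of the class. Let $E_h$ be the graph that directs an edge when all members satisfying $h$ agree on it. The nodes of an undirected component $\tau$ of $E_h$ share one set $S$ of directed parents. A **cut of $h$** is a pair $Q=(S,R)$ in which this set $S$ is nonempty and $R$ is a nonempty clique in $\tau$.

Each node of $R$ is adjacent to all other nodes of $S\cup R$. Hence $|S\cup R|\le d+1$, and each node belongs to at most $C$ cuts.

**Definition 4 (Cut statistic).** A **batch** consists of $d+1$ pairs of independent observations. For the $l$-th pair $(X,Z),(X^*,Z^*)$, put

$$U^l=(X-X^*)/\sqrt2,\qquad V^l=(Z-Z^*)/\sqrt2,\qquad W^l=X+X^* .$$

Let $Q=(S,R)$, $S=\{v_1,\dots,v_m\}$ and $K=S\cup R$. For $u\in R$, $v\in S$ and $t\in\mathbb R^K$, define

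$$F_Q(u,v,t)=\det\big[U^1_{S\cup u},\dots,U^{m+1}_{S\cup u}\big]\;V^1_{v_1}\cdots V^m_{v_m}\,V^{m+1}_v\;e^{\mathrm i\,t\cdot W_K^{m+1}} .$$

We regard $F_Q$ as an element of the real Hilbert space with inner product $\operatorname{Re}\sum_{u,v}\int\bar f f'\,d\gamma(t)$, where $\gamma$ is the standard Gaussian measure. Write $\theta_Q=\mathbb EF_Q$.

**Lemma 2.** If $h$ is true, then $\theta_Q=0$ for every cut $Q$ of $h$.

The statistic contains no estimated coefficient, so its null mean is exactly zero. This matters because even a small bias would accumulate along a long path.

**Lemma 3.** Assume A1–A3, and let $h=(x,P)$ with $y\in P$. For every $j\in T$, some cut $Q$ of $h$ contains $j$ and satisfies $\|\theta_Q\|^2\ge c\beta^2\kappa_j^2$.

The bound does not depend on the distance from $j$ to the edge. Reversing the edge forces wrong orientations along the whole path, and each source is examined where it enters the system.

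A **pool** $\mathcal Q$ is a set of cuts. Write $F_{\mathcal Q}=(F_Q)_{Q\in\mathcal Q}$, computed on one batch, and $\theta_{\mathcal Q}=\mathbb EF_{\mathcal Q}$. Its components are dependent, but its variance in any direction is bounded.

**Lemma 4.** Under A1–A2, every pool satisfies $\mathbb E\|F_{\mathcal Q}\|^2\le C|\mathcal Q|$, and $\operatorname{Var}\langle w,F_{\mathcal Q}\rangle\le C\|w\|^2$ for all $w$.

These lemmas give a quantitative form of transitivity.

**Proposition 1 (Additivity).** Let a model satisfy A1–A3. Let a second model satisfy A1–A2 on a Markov equivalent DAG containing $y\to x$. The squared Hellinger distance between their observed laws is at least $c\min\{1,\beta^2\sum_{j\in T}\kappa_j^2\}$, where $T$ and $\kappa_j$ refer to the first model.

Proposition 1 compares two given models. Our main theorem concerns a single procedure that knows neither. For $\alpha\in(0,1/4]$, put $\ell=\lceil\log_2(dp/\alpha)\rceil$.

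**Theorem 1 (Sufficient sample size).** For every integer $J$ with $1\le J\le\ell$, Algorithm 1 below is sound at level $\alpha$ for every $n$. Suppose that A1–A3 hold, that $n\ge C\ell$, and that an edge $x\to y$ left undirected by the CPDAG satisfies

$$\text{(1)}\quad n\beta^2\max_{j\in T}\kappa_j^2\ge C\ell\qquad\text{or}\qquad\text{(2)}\quad n\beta^2\sum_{j\in T}\kappa_j^2\ge C\big(\sqrt{kJ\ell}+\ell\big).$$

Then the algorithm orients this edge correctly with probability at least $1-\alpha-2^{-J}$. With $J=\ell$, it orients all such edges correctly with probability at least $1-2\alpha$.

Both terms are needed on every graph. The next result holds whatever the coefficients, the measurement errors and the noises outside $T$ are.

**Theorem 2 (Necessary sample size).** There are $c,\kappa_0>0$, depending only on $M$, with the following property. Take any model satisfying A1–A2 and any edge $x\to y$ left undirected by the CPDAG. Let $t_1,\dots,t_k\in[0,\kappa_0]$ satisfy

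$$n\max_jt_j^2\le c\qquad\text{and}\qquad n\sum_jt_j^2\le c\sqrt k .$$

Consider any procedure that is sound at level $1/4$. The noise laws on $T$ can be replaced by laws with non-Gaussianities $t_1,\dots,t_k$, in some order, so that the procedure outputs $x\to y$ with probability at most $1/2$. The replacement preserves A1 and A2, and also A3 if it held.

For fixed $d,M,\beta,\alpha$, Theorems 1 and 2 place this worst-case sample complexity between constant multiples of $n^*$ and $(1+n^*)\log p$. The logarithms pay for the unknown location of the path, and they cannot be removed in general.

**Theorem 3 (Sharpness of the logarithms).** Let $d=M=3$ and $\beta=1/4$. Take integers $D\ge10$ and $m\ge1$, and let $\kappa\in(0,\kappa_0]$. There are a tree with $p\asymp m2^D$ nodes, an edge of it, and a family of Markov equivalent models satisfying A1–A3 with the following properties.

- In each model, the edge has $k=m+D+2$. Exactly $m$ noises on its transmitting path have non-Gaussianity $\kappa$, and all other noises are Gaussian.
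- If $nm\kappa^2\le c(\sqrt{mD}+D)$, every guess of the direction is wrong with probability at least $1/3$ in some model of the family.

For $m=1$ this matches condition (1) up to a constant. For $D\le m\le2^D$ we have $k\asymp m$ and $\log p\asymp D$, so it matches condition (2) with constant $J$ and $\alpha$.

The quantity $\kappa_j$ uses only low frequencies. Total variation distance from the Gaussian family cannot replace it, even when the non-Gaussianity is directly visible.

**Proposition 2.** There is a sequence of two-node models $x\to y$, satisfying A1–A3 with fixed constants, in which $L_x$ is measured without error. The law of $L_x$ stays a fixed total variation distance from all Gaussians. Yet the total variation distance from the observed law to the models with $y\to x$ tends to zero.

## An Algorithm for Orienting the Structural Model

The algorithm tries to reject every parent set that would reverse an edge. Half of the data chooses the direction in which each pool appears to be violated. The other half tests that direction by a median of means. The constants $C_1\in\mathbb N$ and $C_2$ depend only on $d$ and $M$.

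**Algorithm 1: Pooled orientation**

*Input:* the data, the CPDAG, $\alpha$ and $J$.

1. Divide the data into batches. Split half of the batches into $J$ equal pilot groups and the other half into $C_1\ell$ equal test groups, discarding leftovers. If a group is empty, return the CPDAG.
2. For each hypothesis $h=(x,P)$, form the following pools.
   - Each single cut of $h$ is a pool.
   - For each undirected neighbor $y\in P$ of $x$ and each node $z$ in their undirected component, fix a shortest path from $y$ to $z$ in that component. The cuts of $h$ containing a node on or adjacent to this path form a pool.
3. For each pool $\mathcal Q$ and each pilot group, let $w$ be the mean of $F_{\mathcal Q}$ over the group, scaled to unit norm. Put $w=0$ if that mean is zero.
4. Average $\langle w,F_{\mathcal Q}\rangle$ within each test group and take the median of these averages. Reject $h$ if any of its medians exceeds $\delta=C_2\sqrt{\ell/n}$.
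5. Orient an undirected edge as $x\to y$ if every hypothesis $(x,P)$ with $y\in P$ is rejected. If both directions qualify, leave the edge undirected.

**Complexity analysis.** Fix $d$ and $M$. There are $O(p)$ hypotheses, $O(p)$ distinct cuts and $O(p^2)$ pools. The inner product of $F_Q$ on two batches is an explicit polynomial times $\exp(-|W_K-W'_K|^2/2)$, so no numerical integration is needed. The statistics take $O(pn^2+p^3\ell^2)$ operations. The graphs $E_h$ and the shortest paths are computed in time polynomial in $p$.

## Conclusion

Under A1–A3, the worst-case cost of orienting a latent edge is determined, up to a logarithmic factor, by the strongest source on its transmitting path and by the pooled strength of that path. Unknown measurement errors satisfying A2 do not change this rate. The results are theoretical, and the constants have not been optimized. Unbounded degree and the sharp dependence on $\beta$ remain open.

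## Supplementary Material

### Graphical facts

Let $E$ be the CPDAG or one of the graphs $E_h$. The latter is the interventional essential graph for the targets $\{\emptyset,\{x\}\}$. We use the following results (Andersson, Madigan, and Perlman 1997; Hauser and Bühlmann 2012).

- The undirected components of $E$ are chordal. They can be ordered so that every directed edge points to a later component.
- All nodes of a component have the same directed parents.
- The DAGs represented by $E$ are exactly those obtained by orienting each component acyclically and without v-structures.
- A connected chordal graph has such an orientation starting with any prescribed ordered clique.
- The graph $E$ is computable in polynomial time.

In particular, the possible parent sets of $x$ consist of its directed parents together with any clique, possibly empty, of its undirected neighbors. Each node therefore has at most $2^d$ hypotheses.

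### Proof of Lemma 1

Parents outside $H$ are common to all nodes of $H$, and parents inside $H$ form a clique. Hence

$$Pa(y_a)\subseteq\{y_{a+1}\}\cup Pa(y_{a+1}).\tag{S1}$$

Iterating (S1) gives two facts. Every parent of $y_a$ in $H$ is some $y_b$ with $b>a$. Also,

$$y_b\to y_a\ \text{ implies }\ y_b\to y_{a'}\ \text{ for all }a\le a'<b.\tag{S2}$$

In particular $x=y_q$ for some $q\ge1$. The last term of the sequence has no parent in $H$, so $T$ is well defined.

**(a)** Put $P_0=Pa(y_{k-1})$. By (S1), every parent of a node of $T$ lies in $T\cup P_0$. Since $P_0\subseteq Pa(y)$, (S1) also shows that each node of $P_0$ is a parent of all of $T$.

Reorient the connected chordal graph on $T$ acyclically, without v-structures, and with $y$ first. The parents in $H$ of each node of $H$ still form a clique. A directed cycle would have to leave $T$ and return through $P_0$, which would give a cycle in $G$. So the new graph is in the class and contains $y\to x$.

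**(b)** Let $G'$ be in the class and contain $y\to x$. Since $G'$ has no v-structure in $H$, an induced path in $H$ whose first edge points forward is directed forward throughout.

Suppose that $y_a\in T$ keeps its parents. Then $a\ne0$ and $a\ne q$. Take a shortest path from $y_a$ to $y$ within $\{y_0,\dots,y_a\}$. It is induced and avoids $Pa(y_a)$, so its first edge points forward. Thus $y$ is a descendant of $y_a$ in $G'$.

If $a<q$, then $x\to y_a$ by (S2), and this edge is kept in $G'$. Together with $y\to x$, this gives a cycle.

Now let $a>q$. By the definition of $T$, each $y_b$ with $q\le b<a$ has a parent in $G$ that is not a parent of $y$. That parent lies in $H$. It is an ancestor of $y$, so it is not adjacent to $y$.

Start at $x$ and step to such parents until the index is at least $a$. By (S2), the node $z$ reached is $y_a$ or a parent of $y_a$. Shorten this path, within its own nodes, to an induced path from $x$ to $z$. It remains induced when $y$ is placed in front. Since $y\to x$ in $G'$, the node $z$ is a descendant of $y$ in $G'$. This again gives a cycle.

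**(c)** A shortest path in $H$ is induced, so it has no collider in $G$. Each of its nodes therefore has a directed path in $H$ to one of the endpoints, and so is some $y_b$. The endpoints have indices $0$ and $k-1$. If $y_a\in T$ is not on the path, some edge $y_b\to y_{b'}$ of the path has $b'<a<b$. Then $y_b\to y_a$ by (S2). ∎

### Proof of Lemma 2

Let $Q=(S,R)$ come from the component $\tau$ of $E_h$. Since $h$ is true, all parents in $G$ of nodes of $\tau$ lie in $\tau\cup S$, and no node of $S$ descends from $\tau$. Hence $L_R=\Gamma L_S+N$ for some matrix $\Gamma$, where $N$ is linear in $\xi_\tau$ and independent of $L_S$.

Fix $u\in R$ and put $\rho_a=\lambda_u\Gamma_{ua}/\lambda_a$ for $a\in S$. Then $X_u-\rho\cdot X_S$ is a linear function of $(N,e)$.

Exchange $(N,e)$ between the two members of a pair. This preserves the joint law and leaves $W_K$ and $V_S$ unchanged. It changes the sign of $U_u-\rho\cdot U_S$. Therefore

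$$\mathbb E\big[(U_u-\rho\cdot U_S)\,V_v\,e^{\mathrm it\cdot W_K}\big]=0\qquad\text{for all }v\in S\text{ and all }t.$$

Put $\Psi(t)=\mathbb E[U_KV_K^{\mathsf T}e^{\mathrm it\cdot W_K}]$. Multilinearity of the determinant and independence of the pairs give

$$\theta_Q(u,v,t)=\det\big[\Psi(0)_{S\cup u,\,S}\ \big|\ \Psi(t)_{S\cup u,\,v}\big].\tag{S3}$$

The nonzero vector $(-\rho,1)$ annihilates every column, so the determinant is zero. ∎

### Proof of Lemma 3

**Step 1: choice of the cut.** Each component of $E_h$ lies inside a component of the CPDAG. Orienting the components of $E_h$ as in $G$ therefore gives a member of the class satisfying $h$. It contains $y\to x$. By Lemma 1(b), some edge at $j$ is directed in $E_h$ against $G$.

The node $j$ and its parents in $H$ form a clique. Let $\tau$ be the last component of $E_h$ that meets this clique. Let $R$ be the intersection, and let $S$ be the directed parents of $\tau$. The rest of the clique lies in $S$, as do the parents of $j$ outside $H$. Thus $\{j\}\cup Pa(j)\subseteq K=S\cup R$. There are two cases.

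- **(i)** If $j\notin\tau$, then $j\in S$ and every node of $R$ is a parent of $j$ in $G$.
- **(ii)** If $j\in\tau$, then $j\in R$ and $E_h$ reverses no edge into $j$. The reversed edge is therefore $j\to v$ in $G$, with $v\in S$.

In both cases $S$ is nonempty, so $Q=(S,R)$ is a cut of $h$.

**Step 2: the source enters both sides.** Put $N=L_R-\Sigma_{RS}\Sigma_{SS}^{-1}L_S$. Then $\operatorname{Cov}(N)\succeq I/M$. Also $1/M\le\sigma_j^2\le1$.

Write $\xi_j=\nu\cdot L_K$, where $\nu_j=1/\sigma_j$, $\nu_i=-b_{ji}/\sigma_j$ for $i\in Pa(j)$, and the other entries are zero. Put

$$f_1=\operatorname{Cov}(L_S,\xi_j),\qquad f_2=\operatorname{Cov}(N,\xi_j)=\operatorname{Cov}(N)\,\nu_R .$$

In case (i), $|\nu_R|\ge\beta$ and $|f_1|\ge\sigma_j$. In case (ii), $|\nu_R|\ge1$, and $|f_1|\ge\beta\sigma_j$ by the bound on the total effect of $j$ on $v$. In both cases,

$$|f_1|\,|f_2|\ge\beta M^{-3/2}.\tag{S4}$$

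**Step 3: the errors factor out.** Let $\varphi$ be the characteristic function of $X_K$. Let $\Lambda,\Lambda'$ be the diagonal loading matrices on $K$. Let $\Sigma(\cdot)$ be minus the Hessian of the log characteristic function of $L_K$. Expanding the differences gives

$$\Psi(t)=\varphi(t)\,\mathbb E[X_KZ_K^{\mathsf T}e^{\mathrm it\cdot X_K}]-\mathbb E[X_Ke^{\mathrm it\cdot X_K}]\,\mathbb E[Z_Ke^{\mathrm it\cdot X_K}]^{\mathsf T}.$$

Where $\varphi(t)\ne0$, this is $-\varphi(t)^2$ times the mixed Hessian of $\log\mathbb Ee^{\mathrm it\cdot X_K+\mathrm it'\cdot Z_K}$ at $t'=0$. The errors contribute to this logarithm a function of $t$ alone and a function of $t'$ alone. Hence $\Psi(t)=\varphi(t)^2\Lambda\,\Sigma(\Lambda t)\,\Lambda'$.

Identity (S3) holds for every cut, whether or not $h$ is true. The Schur complement formula and A2 now give

$$|\theta_Q(u,v,t)|\ge c\,|\varphi(t)|^2\,|\Delta(t)_{uv}|,\qquad \Delta(t)=\Sigma(\Lambda t)_{RS}-\Sigma_{RS}\Sigma_{SS}^{-1}\Sigma(\Lambda t)_{SS}.\tag{S5}$$

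**Step 4: isolating the source.** Put $\bar L=\Sigma_{KK}^{-1/2}L_K$. Then $\xi_j=a\cdot\bar L$ for a unit vector $a$. The vector $\bar L-a\xi_j$ takes values in $a^\perp$. It is linear in $\xi$ and uncorrelated with $\xi_j$, so it is independent of $\xi_j$.

Use the coordinates $t=\Lambda^{-1}\Sigma_{KK}^{-1/2}(sa+o)$, with $s\in\mathbb R$ and $o\in a^\perp$. Consider the cylinder $|s|\le r$, $|o|\le r$. On it, $|t|^2\le2M^2r^2$ and

$$\operatorname{Var}(t\cdot X_K)\le2r^2+\sqrt M\,|t|^2\le1 .$$

Thus $|\varphi(t)|\ge1/2$ there. The log characteristic function of $\bar L$ at $sa+o$ equals $\log\varphi_j(s)$ plus a function of $o$. Differentiating twice gives

$$\Delta(t)=\omega_j(s)\,f_2f_1^{\mathsf T}+\Delta_0(o)$$

for some matrix function $\Delta_0$. Projecting on $f_2f_1^{\mathsf T}$ shows that, for each $o$,

$$\int_{-r}^r\|\Delta(t)\|_F^2\,ds\ge2r\,|f_1|^2|f_2|^2\kappa_j^2 .$$

On the cylinder, the Gaussian density of $t$ and the Jacobian of the change of coordinates are at least $c$. Integrating over $o$ and using (S4) and (S5) proves the lemma. ∎

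### Proof of Lemma 4

Let $z$ list all indicators in a batch, and let $\zeta$ list all its noises and errors. Then $z=A\zeta$ with $\|A\|_{\mathrm{op}}\le C$, by A2. Let $z_Q$ be the subvector of indicators of the nodes of $Q$, and put

$$\Phi_Q(z)=\prod_{\text{observations }o}\big(1+|z_{Q,o}|^2\big).$$

The observations are independent, and each indicator has bounded fourth moment. So $\mathbb E\Phi_Q^2\le C$, and this remains true when one coordinate of $\zeta$ is set to zero. Since $\|F_Q\|\le C\Phi_Q$, the first claim follows.

For the second, write $f=\sum_Qf_Q$ with $f_Q=\langle w_Q,F_Q\rangle$. Each $f_Q$ is a sum of at most $C$ products of two factors. One factor is a polynomial of degree at most two in each observation. The other is $\operatorname{Re}\int\overline{w_Q(u,v,t)}\,e^{\mathrm it\cdot W_K}d\gamma(t)$. By Cauchy–Schwarz, the second factor and its first two derivatives are bounded by $C\|w_Q\|$. Hence $f_Q$ and its first two derivatives are bounded by $C\|w_Q\|\Phi_Q$.

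Let $\eta$ change a single observation. Then $\Phi_Q(z+\eta)\le2\Phi_Q(z)(1+|\eta_Q|^2)$. Use Taylor's theorem when $|\eta_Q|\le1$, and the preceding bounds directly otherwise. This gives

$$|f_Q(z+\eta)-f_Q(z)-\eta\cdot\nabla f_Q(z)|\le C\|w_Q\|\Phi_Q(z)\,|\eta_Q|^2,\tag{S6}$$

$$|\nabla f_Q(z+\eta)-\nabla f_Q(z)|\le C\|w_Q\|\Phi_Q(z)\,(|\eta_Q|+|\eta_Q|^2).\tag{S7}$$

Let $A_i$ be the $i$-th column of $A$, which affects a single observation. Let $A_{Qi}\le C$ be the norm of its part in $z_Q$. Put

$$z^i=z-A_i\zeta_i,\qquad s_i=\sum_Q\|w_Q\|A_{Qi}^2 .$$

The vector $z^i$ is independent of $\zeta_i$, and $\mathbb E\zeta_i^4\le M$. Minkowski's inequality, first with (S6) and then with (S7), gives

$$\|f(z)-f(z^i)\|_{L^2}\le C\|A_i\cdot\nabla f(z^i)\|_{L^2}+Cs_i\le C\|A_i\cdot\nabla f(z)\|_{L^2}+Cs_i .$$

The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on $\zeta_i$ (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Therefore

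$$\operatorname{Var}f\le C\,\mathbb E|A^{\mathsf T}\nabla f|^2+C\sum_is_i^2 .$$

Each node belongs to at most $C$ cuts. So the first term is at most $C\sum_Q\mathbb E|\nabla f_Q|^2\le C\|w\|^2$.

For the second term, consider the matrix $(A_{Qi}^2)$. Its row sums are bounded because $z_Q$ has at most $C$ coordinates. Its column sums are at most $C|A_i|^2\le C$. Its operator norm is therefore bounded, and $\sum_is_i^2\le C\|w\|^2$. ∎

### Proof of Proposition 1

Let $h$ give the parents of $x$ in the second model, and pool all cuts of $h$. Let $\theta$ be the mean of this pool in the first model. A cut has at most $d+1$ nodes, so Lemma 3 gives $\|\theta\|^2\ge c\beta^2\sum_T\kappa_j^2$. We may assume $\theta\ne0$.

The variable $f=\langle\theta/\|\theta\|,F_{\mathcal Q}\rangle$ has mean $\|\theta\|$ in the first model. By Lemma 2, it has mean zero in the second. By Lemma 4, its variance is at most $C$ in both.

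Let $\mathsf H^2=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf P'})^2$ for the two laws of a batch. Cauchy–Schwarz gives

$$\|\theta\|^2\le2\mathsf H^2\big(\mathbb E_{\mathsf P}f^2+\mathbb E_{\mathsf P'}f^2\big)\le\mathsf H^2\big(2\|\theta\|^2+C\big).$$

Finally, $\mathsf H^2$ is at most $2d+2$ times the squared Hellinger distance for one observation. ∎

### Proof of Theorem 1

If a group is empty, the algorithm returns the CPDAG and makes no error. Otherwise each test group has at least $cn/\ell$ batches, and each pilot group has at least $cn/J$.

**Soundness.** Condition on the pilot groups. By Lemma 4 and Chebyshev's inequality, $C_2$ can be chosen, given $C_1$, so that each test average differs from $\langle w,\theta_{\mathcal Q}\rangle$ by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-C_1\ell/8}$.

There are at most $Cp^2\ell$ medians, where $C$ depends only on $d$. For large $C_1$, with probability at least $1-\alpha$ all of them are within $\delta$ of their targets. Call this event $\mathcal A$. On $\mathcal A$, Lemma 2 shows that no true hypothesis is rejected, so no edge is oriented wrongly.

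**Power.** Fix $h=(x,P)$ with $y\in P$. We choose a pool as follows.

- Under (1), take the single cut that Lemma 3 gives for the strongest source, and put $k'=1$.
- Under (2), take the pool of the path from $y$ to $y_{k-1}$, and put $k'=k$. The path has at most $k$ nodes, so the pool has at most $Ck$ cuts. By Lemma 1(c), it contains the cut from Lemma 3 for every $j\in T$. Each cut serves at most $d+1$ nodes.

Let $\theta$ be the mean of the chosen pool. Since $J\le\ell$, in both cases

$$n\|\theta\|^2\ge C'\big(\ell+\sqrt{k'J\ell}\big),\tag{S8}$$

where $C'$ can be made as large as needed by increasing the constant in the theorem.

Let $\hat\theta$ be a pilot mean. By Lemma 4 and Chebyshev's inequality, with probability at least $1-2^{-d-1}$,

$$\langle\hat\theta,\theta\rangle\ge\|\theta\|^2-C\|\theta\|\sqrt{J/n}\ge\tfrac12\|\theta\|^2,\qquad\|\hat\theta\|\le\|\theta\|+C\sqrt{k'J/n}.$$

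In that case, (S8) gives

$$\langle w,\theta\rangle\ge c\min\Big\{\|\theta\|,\ \frac{\|\theta\|^2}{\sqrt{k'J/n}}\Big\}>2\delta .$$

On $\mathcal A$, one such pilot group is enough to reject $h$.

The pilot groups are independent, and there are at most $2^d$ hypotheses at $x$. The probability that one of these hypotheses has no successful pilot group is at most $2^d2^{-(d+1)J}\le2^{-J}$. This proves the claim for one edge. There are at most $dp$ edges, so a union bound gives the claim for $J=\ell$. ∎

### A family of noise laws

Put $g(z)=\tfrac12(\sin2z-2e^{-3/2}\sin z)$, so that $|g|\le1$. For $|a|\le1$, let $\mu_a$ have density $1+ag$ with respect to the standard Gaussian law. Its characteristic function is

$$e^{-s^2/2}\big(1+\mathrm ia\,\psi(s)\big),\qquad\psi(s)=\tfrac12e^{-2}(\sinh2s-2\sinh s).$$

Since $g$ is odd and $\psi'(0)=0$, the law $\mu_a$ has mean zero, variance one and fourth moment three.

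For this law, $\omega=1-\mathrm ia\psi''+O(a^2)$ uniformly on $[-r,r]$, and $\psi''$ is not constant. So $\kappa(\mu_a)=c_0|a|+O(a^2)$ with $c_0>0$. This function of $a$ is continuous, and it is even by reflection. Hence there is $\kappa_0>0$ such that every $t\in[0,\kappa_0]$ equals $\kappa(\mu_{\pm a})$ for some $0\le a\le\min\{1,Ct\}$.

### Proof of Theorem 2

Let $\mathsf P_0$ be the model obtained by making the noises on $T$ Gaussian. We first show that it can be reversed.

Take $G'$ from Lemma 1(a), and let $\xi'_j$ be the standardized residual of $L_j$ on its parents in $G'$. The Gaussian law with covariance $\Sigma$ is Markov to $G'$, so these residuals are uncorrelated. For $j\notin T$ we have $\xi'_j=\xi_j$. For $j\in T$, the residual $\xi'_j$ is uncorrelated with every $\xi_i$ with $i\notin T$, so it is linear in the Gaussian vector $\xi_T$. The residuals are therefore independent.

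Thus $\mathsf P_0$ is also a model on $G'$ satisfying A1–A2. A procedure that is sound at level $1/4$ outputs $x\to y$ under $\mathsf P_0$ with probability at most $1/4$.

Choose $a_j\le Ct_j$ with $\kappa(\mu_{\pm a_j})=t_j$. Give the nodes of $T$ the laws $\mu_{s_ja_{\pi(j)}}$, where the signs $s_j$ and the permutation $\pi$ are uniform and independent. Even if all noises are observed, the $n$-sample mixture has $\chi^2$ divergence from $\mathsf P_0^{\otimes n}$ satisfying

$$1+\chi^2=\mathbb E\prod_{j=1}^k\Big(1+s_j\,a_ja_{\pi(j)}\int g^2d\gamma\Big)^n\le\mathbb E_\pi\prod_{j=1}^k\exp\big(\tfrac12n^2a_j^2a_{\pi(j)}^2\big).$$

A uniformly permuted vector is negatively associated. In particular, the expectation of a product of nonnegative increasing functions of its distinct coordinates is at most the product of the expectations (Joag-Dev and Proschan 1983).

For small $c$ we have $n\max_ja_j^2\le1$. Since $e^{u/2}\le1+u$ on $[0,1]$,

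$$1+\chi^2\le\prod_j\Big(1+n^2a_j^2\cdot\frac1k\sum_ia_i^2\Big)\le\exp\Big(\frac{n^2(\sum_ja_j^2)^2}{k}\Big)\le\frac54 .$$

The total variation distance is at most $\tfrac12\sqrt{\chi^2}\le1/4$. So the procedure outputs $x\to y$ with probability at most $1/2$ under the mixture, and hence under one of its members. ∎

### Proof of Theorem 3

Join the roots $x$ and $y$ of two complete binary trees of depth $D$. Attach to each leaf a path of $m$ new nodes, which we call a leg. Put $\Sigma_{ij}=4^{-\operatorname{dist}(i,j)}$, and use unit loadings and standard Gaussian errors.

The row sums of $\Sigma$ are at most $5/2$. The inverse has diagonal entries at most $6/5$, entries $-4/15$ on edges, and zeros elsewhere. So the eigenvalues of $\Sigma$ lie in $[1/2,5/2]$. Every choice of root gives a DAG with this covariance and with all coefficients equal to $1/4$. Let $\mathsf P_0$ be the Gaussian law.

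For a leg $e$, root the tree at the far end of $e$. Give the $m$ nodes of $e$ the laws $\mu_{\pm a}$, with $\kappa(\mu_a)=\kappa$ and independent uniform signs. Keep all other noises Gaussian. These models satisfy A1–A3 and have $k=m+D+2$. The central edge points away from the side containing $e$.

Let $\mathcal L_e$ be the likelihood ratio of the $n$ latent samples with respect to $\mathsf P_0^{\otimes n}$, averaged over the signs. It depends only on the samples of the leg $e$. For small $c$, the bound on $n$ gives

$$\mathbb E_0\mathcal L_e^2\le\cosh(na^2)^m\le\exp\big(\min\{mn^2a^4/2,\ mna^2\}\big)\le2^{D/2}.$$

For jointly Gaussian vectors, the correlation between any square-integrable functions of them is at most their largest canonical correlation (Kolmogorov and Rozanov 1960). By the Markov property, this canonical correlation for the samples of two legs is $4^{-\operatorname{dist}(e,e')}$. These numbers sum over $e'$ to at most $5/2$.

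The uniform mixture over the $2^D$ legs on either side therefore satisfies

$$\chi^2=\operatorname{Var}_0\Big(2^{-D}\sum_e\mathcal L_e\Big)\le\tfrac52\,2^{-D/2}\le\tfrac19 .$$

Each of the two mixtures is within total variation $1/6$ of $\mathsf P_0^{\otimes n}$, so they are within $1/3$ of each other. Passing to the indicators cannot increase this distance. The two mixtures have opposite directions on the central edge, so every guess has average error at least $1/3$. ∎

### Proof of Proposition 2

Let $\phi(u,v)$ be the bivariate Gaussian density with unit variances and correlation $1/2$. For large $\nu$, consider the densities of $(L_x,L_y)$ proportional to

$$\phi(u,v)\big(1+\tfrac12\cos\nu u\big)\qquad\text{and}\qquad\phi(u,v)\big(1+\cos\tfrac{\nu v}2\big)\big(1+\cos\nu(u-\tfrac v2)\big).$$

Under the first, $L_y-L_x/2$ is independent of $L_x$. Under the second, $L_x-L_y/2$ is independent of $L_y$. So they are models with opposite directions.

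Measure $L_x$ exactly, and measure $L_y$ with two standard Gaussian errors. After the latent variables are standardized, A1–A3 hold with fixed constants for large $\nu$.

The second expression minus the first is

$$\phi(u,v)\Big(\cos\tfrac{\nu v}2+\cos\nu(u-\tfrac v2)+\tfrac12\cos\nu(u-v)\Big).$$

Each term oscillates in $v$ with frequency at least $\nu/2$. Under $\phi$, the conditional law of $L_y$ given the indicators is Gaussian with a fixed positive variance. Each term therefore has conditional mean $O(e^{-c\nu^2})$. Both normalizing constants are $1+O(e^{-c\nu^2})$. So the observed laws are within $O(e^{-c\nu^2})$ in total variation.

In the first model, $\mathbb E\cos\nu L_x\to1/4$. This expectation tends to zero uniformly over Gaussians with standard deviation at least $1/100$. Narrower Gaussians are also a fixed distance from the law of $L_x$, because its density is bounded by one. ∎
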